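# SHORT PROOFS OF REGRET BOUNDS FOR COLORED ACTIONS

Claude

*Autonomous unpublished manuscript*

## Similarity Information in Bandits and MDPs

**Keywords:** reinforcement learning, multi-armed bandit, Markov decision process, colored actions, regret

**Abstract:** This paper gives short, self-contained proofs of the main result of (Ortner, 2010), a regret bound for learning with colored actions, both for bandits and for Markov decision processes. The proofs also halve one term of the bandit bound and remove one term of the MDP bound. Neither bound is true exactly as printed, as we show by counterexamples. For bandits we keep the algorithm and restore a missing dependence on the confidence parameter $\delta$, which gives the printed bound whenever $\delta\ge1/T$. For MDPs the printed algorithm can have linear regret. We prove the printed bound for all parameters after changing one assignment in the algorithm, and for the unchanged algorithm when the target accuracy is at least twice the width of the colors.

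## 1 INTRODUCTION

A learner who has to try every action separately pays for each of them. If the actions come in known groups, or *colors*, within which mean rewards differ by less than $\theta$, then a few samples may suffice to discard a whole group. (Ortner, 2010) turned this into regret bounds in which only actions of promising color enter at full cost. These are his Theorem 2 for multi-armed bandits and his Theorem 4 for Markov decision processes (MDPs). We keep the two numbers.

Bandits with grouped arms were studied before by (Pandey et al., 2007). More recently, (Gore and Chaporkar, 2025) gave asymptotic bounds for another algorithm on Bernoulli arms in clusters of known width, and (Eldowa et al., 2026) treated tree-shaped similarity under richer feedback. The colored UCRL2 algorithm of (Ortner et al., 2012) pools the samples of each color, and its regret bound has a term linear in time. We know of no proof of the two theorems other than the original one.

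Section 2 treats bandits. The original proof counts bad colors, counts resets of the algorithm, and quotes the analysis of UCB1. We need only distinguish whether the color being played has a wide or a narrow confidence interval. The ingredients are those of (Ortner, 2010) and the optimism argument of (Auer et al., 2002).

The larger simplification is for MDPs, in Section 3. The original proof singles out the $\varepsilon$-suboptimal episodes, imports a bound on their regret from the analysis of UCRL2, solves an implicit inequality for their total length, and substitutes the solution back. We replace all this by one inequality for a single step, summed over time. Telescoping and the counting of doublings come from (Auer et al., 2009), and the bound of the bias by gain times diameter comes from (Bartlett and Tewari, 2009). We add two observations. First, each color contains an action that looks at least as good as the color itself. Second, dividing the optimality equation by the gain takes care of optimistic rewards larger than 1.

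Each of the two sections ends with the counterexample that makes its correction necessary.

## 2 COLORED BANDITS

Let $A$ be a finite set of arms. Playing arm $a$ yields an independent reward in $[0,1]$ with mean $r(a)$. Fix an arm $a^*$ with the largest mean $r^*$ and put $\Delta(a):=r^*-r(a)$. The *regret* is the sum of $\Delta(a)$ over all plays. The learner is given a surjective coloring $c:A\to C$ and a number $\theta>0$ with the following property.

**Assumption 1.** *The mean rewards of two arms of equal color differ by less than $\theta$.*

Let $r^+(c)$ be the largest mean in color $c$, and let $c^*:=c(a^*)$. The promising colors and arms are
$$C_\beta:=\{c\mid r^*-r^+(c)\le\beta+2\theta\},\qquad A_\beta:=\{a\mid c(a)\in C_\beta\}.$$

### 2.1 Algorithm

For an arm or a color, let $n_t(\cdot)$ be its number of plays before step $t$, initialization included, and let $\hat r_t(\cdot)$ be the average reward of these plays. Thus $n_t(\cdot)\le t$. Put
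$$\mathrm{conf}_t(c):=\sqrt{\frac{\log(|C|t^3/\delta)}{2n_t(c)}},\qquad U_t(c):=\hat r_t(c)+\mathrm{conf}_t(c),\qquad \tilde r_t(a):=\hat r_t(a)+\sqrt{\frac{\log(t^3/\delta)}{2n_t(a)}},$$
with $\tilde r_t(a):=\infty$ for an unplayed arm. Call $c$ *narrow* at step $t$ if $\mathrm{conf}_t(c)<\beta/4$, and *wide* otherwise. Figure 1 shows Ortner's algorithm, with his test for overlapping confidence intervals written as an inequality.

> **Input:** $\delta,\beta\in(0,1)$. Start by playing one arm of each color.
>
> **For** $t=1,2,\dots$
>
> ▷ *Test.* Let the *leader* $c_t$ maximize $U_t$, and let $C_t$ consist of the colors $c$ with
> $$U_t(c)+\theta\ \ge\ U_t(c_t)-2\,\mathrm{conf}_t(c_t).\tag{1}$$
> ▷ *Reset.* If $c_t$ is wide and $C_t$ contains a narrow color, set $C_t:=\{c_t\}$.
>
> ▷ *Play* an arm $a_t$ that maximizes $\tilde r_t$ among the arms with color in $C_t$, and receive $r_t$.

Figure 1: The algorithm for colored bandits.

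### 2.2 Analysis

**Confidence bounds.** We use the Hoeffding–Azuma inequality (Cesa-Bianchi and Lugosi, 2006, Lemma A.7). If $X_1,\dots,X_n$ are martingale differences, each lying in an interval of length $w$ determined by the past, then for $x>0$
$$\mathbb P\Big(\sum_{j\le n}X_j>w\sqrt{nx/2}\Big)\le e^{-x}.\tag{2}$$
With $w=1$ this applies to the noise terms $\pm(r_\tau-r(a_\tau))$ of the first $n$ plays of a fixed arm or color, padded with zeros if there are fewer plays.

Fix $T$ and put $\ell:=\log(T^3/\delta)$. We may assume that $A_\beta$ has fewer than $T$ suboptimal arms, since otherwise the bound in Theorem 2 exceeds the trivial bound $|C|+T$. Apply (2)

- to both tails of each color, for all $n$, with $x=\log(|C|n^3/\delta)$;
- to the lower tail of $a^*$, for all $n$, with $x=\log(n^3/\delta)$;
- to the upper tail of each suboptimal $a\in A_\beta$, for $n\le T$, with $x=\ell$.

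The failure probabilities sum to at most $(3\sum_n n^{-3}+1)\delta<5\delta$. Suppose that no failure occurs. Counts at step $t$ are at most $t$, and the means in color $c$ lie in $[r^+(c)-\theta,r^+(c)]$. So for all $t\le T$, all colors $c$ and all suboptimal $a\in A_\beta$,
$$r^+(c)-\theta\ \le\ U_t(c)\ \le\ r^+(c)+2\,\mathrm{conf}_t(c),\tag{3}$$
$$r^*\le\tilde r_t(a^*),\qquad \tilde r_t(a)\le r(a)+\sqrt{2\ell/n_t(a)}.\tag{4}$$

**Counting.** Consider a step $t\le T$ at which a suboptimal arm $a$ of color $c$ is played.

If $c$ is wide, then $1\le n_t(c)\le N:=8\log(|C|T^3/\delta)/\beta^2$. Each play increases the count, so there are at most $|C|N$ such steps.

If $c$ is narrow, there was no reset, because a reset leaves only a wide color. Hence the leader is narrow too, and (1) and (3) give
$$r^*-\theta\ \le\ U_t(c^*)\ \le\ U_t(c_t)\ \le\ U_t(c)+\theta+\beta/2\ \le\ r^+(c)+\theta+\beta.\tag{5}$$
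Thus $a\in A_\beta$. Also $c^*\in C_t$, since $U_t(c^*)+\theta\ge r^*\ge U_t(c_t)-2\,\mathrm{conf}_t(c_t)$ by (3). Therefore $\tilde r_t(a^*)\le\tilde r_t(a)$, and (4) yields $n_t(a)\le2\ell/\Delta(a)^2$. So arm $a$ accounts for at most $1+2\ell/\Delta(a)^2$ such steps, each of regret $\Delta(a)\le1$.

Adding the initialization proves the following theorem.

**Theorem 2.** *With probability at least $1-5\delta$, the algorithm of Figure 1 has after $T$ steps regret at most*
$$|C|+\frac{8|C|\log(|C|T^3/\delta)}{\beta^2}+\sum_{a\in A_\beta,\ \Delta(a)>0}\Big(1+\frac{2\log(T^3/\delta)}{\Delta(a)}\Big).$$

The statement in (Ortner, 2010) has failure probability $\frac{20}3\delta$, second term $2|C|\lceil N\rceil$, and $8\log T$ in place of $2\log(T^3/\delta)$. It follows from Theorem 2 whenever $\delta\ge1/T$. For unrestricted $\delta$ it is false.

**Example:** Fix $\beta$ and $0<x<\min(\theta,1)$. Take a single color, with one arm that always pays $x$ and $K$ arms that always pay $0$. Let $T=K^2$ and $\delta=e^{-8K}$. At each step $t\le T$ some zero arm has at most $K$ plays, so its value $\tilde r_t$ is at least $B:=\sqrt{\log(t^3/\delta)/(2K)}\ge2$. The best arm is therefore chosen only if its bonus is at least $B-1\ge B/2$, that is, if $n_t(a^*)\le4K$. Thus every run has regret at least $x(K^2-4K-1)$, whereas the printed bound is $O(K\log K)$.

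## 3 COLORED ACTION MDPS

Now consider an MDP with a finite state set $S$ and a finite action set $A$, partitioned into the sets $A(s)$ of actions of the states $s$. Action $a$ yields a reward in $[0,1]$ with unknown mean $r(a)$, and the next state has distribution $p_a$. As in (Ortner, 2010), the distributions $p_a$ are known. We write $p_ah:=\sum_s p_a(s)h(s)$.

The *diameter* $D$ is the largest, over ordered pairs of distinct states, of the least expected travel time under a stationary policy. We put $D:=1$ if $|S|=1$. We assume $D<\infty$, so that some stationary policy $\pi^*$ attains the optimal average reward $\rho^*$ from every state. The *regret with respect to an $\varepsilon$-optimal policy* is
$$R_T(\varepsilon):=T(\rho^*-\varepsilon)-\sum_{t\le T}r_t.$$

**Assumption 3.** *Two actions of equal color belong to the same state, have the same transition probabilities, and have mean rewards that differ by less than $\theta$.*

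A *class* consists of all actions, or all colors, with a given state and given transition probabilities. The sets $C_\beta$ and $A_\beta$ are defined as before, with $r^*$ the largest mean in the class of the color in question.[^1]

### 3.1 Algorithm

Let $n_t^+:=\max(1,n_t)$, and let empty averages be $0$. The radii are now
$$\mathrm{conf}_t(c):=\sqrt{\frac{7\log(2|C|t/\delta)}{2n_t^+(c)}},\qquad b_t(a):=\sqrt{\frac{7\log(2|A|t/\delta)}{2n_t^+(a)}},$$
and we put $U_t:=\hat r_t+\mathrm{conf}_t$ and $\tilde r_t:=\hat r_t+b_t$. Figure 2 with the *hard* reset is Ortner's algorithm. The *soft* reset is our correction.

> **Input:** $\delta,\beta\in(0,1)$.
>
> **For** episodes $i=1,2,\dots$, with starting time $t=t_i$:
>
> ▷ *Test.* In each class, find the leader $c_t$ and the set $C_t$ of colors satisfying (1).
>
> ▷ *Reset.* If $c_t$ is wide and $C_t$ contains a narrow color, replace $C_t$ by
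> $$\{c_t\}\quad\text{(hard reset)}\qquad\text{or by}\qquad\{c\in C_t\mid U_t(c)+\theta\ge U_t(c_t)\}\quad\text{(soft reset)}.$$
> Call an action *available* if its color has been kept.
>
> ▷ *Plan.* Solve the optimality equation
> $$\rho_i+h_i(s)=\max_{a\in A(s)\text{ available}}\big\{\tilde r_{t_i}(a)+p_ah_i\big\}\qquad(s\in S),\tag{6}$$
> and let $\pi_i(s)$ attain the maximum.
>
> ▷ *Play* $a_t=\pi_i(s_t)$ as long as $n_t(a_t)<2n^+_{t_i}(a_t)$.

Figure 2: The algorithm for colored MDPs, with either reset.

Leaders are always kept, so each class has an available action. The restricted MDP therefore has diameter $D$, and for a finite MDP of finite diameter the optimality equation is solvable (Puterman, 1994, Chapters 8–9). Ortner asks for an optimal policy and refers to value iteration. We take this in the usual sense of a policy that attains the maximum in (6).

### 3.2 Analysis

Put $\sigma:=0$ for the soft reset and $\sigma:=\theta$ for the hard reset. Fix $T$ and let $L:=\log(2|A|T/\delta)$.

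Apply (2) to both tails and all $n$, with $x=7\log(2|C|n/\delta)$ for each color and $x=7\log(2|A|n/\delta)$ for each action. The total failure probability is at most $4\sum_n(\delta/(2n))^7<\delta$. Outside this event we have, at all times, (3) and
$$r(a)\le\tilde r_t(a)\le r(a)+2b_t(a).\tag{7}$$
For unplayed colors and actions these inequalities hold because the radii exceed 1.

**Optimism.** Let $t=t_i$ and fix a class. Some action of the leading color has an empirical mean at least $\hat r_t(c_t)$. Its radius is at least $\mathrm{conf}_t(c_t)$, since it has no more plays than its color and $|A|\ge|C|$. Thus the class has an available action with $\tilde r_t\ge U_t(c_t)$.

It follows that for each action $a$ of the class, some available action of the class has $\tilde r_t\ge r(a)-\sigma$:

- With the hard reset, $U_t(c_t)\ge U_t(c(a))\ge r(a)-\theta$ by (3).
- With the soft reset, either $a$ is available and (7) applies, or its color was dropped and $U_t(c_t)>U_t(c(a))+\theta\ge r(a)$.

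So (6) gives $\rho_i+h_i(s)\ge r(a)-\sigma+p_ah_i$ for all $a\in A(s)$. Take $a=\pi^*(s)$ and average over a stationary distribution of $\pi^*$. The terms with $h_i$ cancel, and
$$\rho_i\ge\rho^*-\sigma.\tag{8}$$

**A single step.** Normalize $\min_sh_i(s)=0$. Since $\tilde r\ge0$ and each class has an available action, (6) gives $p_ah_i-h_i(s)\le\rho_i$ for all $a\in A(s)$. In particular $\rho_i\ge0$. Travel from a minimizer of $h_i$ to a maximizer in expected time at most $D$. Each step raises $h_i$ by at most $\rho_i$ in expectation, so optional stopping gives $\max_s h_i(s)\le\rho_iD$. Hence
$$g_i:=h_i/\max(1,\rho_i)$$
takes values in $[0,D]$, whether or not the confidence bounds hold.

For a step $t$ of episode $i$, divide (6) at $s_t$ by $\max(1,\rho_i)$. Using (8), $\rho^*\le1$ and $\tilde r\ge0$, we get
$$\rho^*-\sigma\ \le\ \min(1,\rho_i)\ \le\ \tilde r_{t_i}(a_t)+p_{a_t}g_i-g_i(s_t).$$
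By (7) this implies
$$\rho^*-\sigma-r_t\ \le\ 2b_{t_i}(a_t)+X_t+g_i(s_{t+1})-g_i(s_t),\tag{9}$$
where $X_t:=r(a_t)-r_t+p_{a_t}g_i-g_i(s_{t+1})$.

The $X_t$ are martingale differences in intervals of length $D+1\le2D$. By (2), $\sum_{t\le T}X_t\le D\sqrt{2LT}$ except with probability $\delta$. The differences of $g_i$ telescope to at most $D$ per episode. If the $k$-th play of $a$ falls in episode $i$, then $k\le2n^+_{t_i}(a)$ and so $b_{t_i}(a)\le\sqrt{7L/k}$. Let $m$ be the number of episodes begun by step $T$. Summing (9) and using $\sum_{k\le n}k^{-1/2}\le2\sqrt n$ gives
$$R_T(\sigma)\ \le\ 4\sqrt{7L}\sum_a\sqrt{n_{T+1}(a)}+D\sqrt{2LT}+Dm.\tag{10}$$

**Counting.** A narrow color that is kept lies in $C_\beta$, by the chain (5) within its class. After a soft reset, the third inequality of that chain holds by definition. So a color $c\notin C_\beta$ is played in episode $i$ only if $n_{t_i}(c)\le56L/\beta^2$. The episode uses just one action of color $c$, at most $\max(2,n_{t_i}(c))$ times. Hence $c$ has at most $M:=112L/\beta^2$ plays altogether. By Cauchy–Schwarz,
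$$\sum_a\sqrt{n_{T+1}(a)}\le\sqrt{|A_\beta|T}+\sqrt{|A||C|M}.$$
Each completed episode doubles $n^+(a)$ for some $a$, and $A_\beta\neq\varnothing$. Therefore
$$m\le1+|A_\beta|\log_2T+|A\setminus A_\beta|\log_2M\le|A_\beta|\log_2T+|A|\log_2M.$$
Insert both bounds in (10). For every $\varepsilon>0$, the two terms containing $\sqrt T$ add up to
$$\big(\sqrt{112|A_\beta|}+\sqrt2D\big)\sqrt{LT}\ \le\ \sqrt{114(D^2+|A_\beta|)LT}\ \le\ \varepsilon T+\frac{29(D^2+|A_\beta|)L}{\varepsilon}.$$
Moving $\varepsilon T$ to the left proves the following theorem.

**Theorem 4.** *Let $\sigma=0$ for the soft reset and $\sigma=\theta$ for the hard reset, and let $L=\log(2|A|T/\delta)$. With probability at least $1-2\delta$, the algorithm of Figure 2 satisfies, for all $\varepsilon>0$,*
$$R_T(\sigma+\varepsilon)\le\frac{29(D^2+|A_\beta|)L}{\varepsilon}+\frac{112\sqrt{|A||C|}\,L}{\beta}+D|A_\beta|\log_2T+D|A|\log_2\frac{112L}{\beta^2}.$$

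The last term is of order $\log\log T$, and the statement in (Ortner, 2010) ignores such terms. If $T<2|A|$, this term alone exceeds $T$. Otherwise $L\le2\log(T/\delta)$. So with the soft reset we obtain Ortner's bound on $R_T(\varepsilon)$ for all parameters, with his constants equal to $c_1'=58$, $c_2'=224$ and $c_3'=0$.[^2] In particular, his term of order $(D+\sqrt{|A_\beta|})\sqrt[4]{|A||C|}\log(T/\delta)/\sqrt{\beta\varepsilon}$ is not needed.

With the hard reset, we may apply the theorem with $\varepsilon-\theta$ in place of $\varepsilon$. This gives Ortner's bound for his own algorithm when $\varepsilon\ge2\theta$, with $c_1'=116$.

### 3.3 When the Hard Reset Fails

The inequality that (Ortner, 2010) imports from the analysis of UCRL2 presupposes $\rho_i\ge\rho^*$. A hard reset can destroy this by removing the best action. In a bandit the damage is limited, because the wide leader has to be played. In an MDP the learner can avoid the whole class, so that the leader stays wide forever.

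**Theorem 5.** *Let $\varepsilon,\beta>0$ and $\varepsilon+\beta<\theta\le1$. There are a deterministic two-state MDP satisfying Assumption 3 and a $\delta<1/64$ such that, with the hard reset, $R_T(\varepsilon)$ grows linearly in $T$ on every run.*

*Proof.* Choose $x\in(\varepsilon+\beta,\theta)$ and let $K:=\lceil64/\beta^2\rceil$. The MDP has the following actions:

- in the first state, a loop $a^*$ with reward $x$ and $K$ loops with reward $0$, all of color $c^*$;
- in the first state, a loop $a'$ with reward $\beta/2$ and color $c'$;
- in each state, a move to the other state, with reward $\beta$ and a color of its own.

Then $\rho^*=x$. Take $\delta:=1/|A|$ and put $\ell_t:=\log(2|C|t/\delta)$ and $\ell'_t:=\log(2|A|t/\delta)$, so that $6\le\ell_t\le\ell_t'\le2\ell_t$. The two moves are always available, whence $\rho_i\ge\beta$. By (6), a selected loop has $\tilde r_{t_i}=\rho_i$, and no available loop has a larger value.

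First, $c'$ is always wide. Indeed, $a'$ is selected only if $b_{t_i}(a')\ge\beta/2$, which implies $n^+_{t_i}(a')\le28\ell_{t_i}/\beta^2$. An episode at most doubles $n^+(a')$, so $n_t^+(c')\le56\ell_t/\beta^2$ for all $t$. In particular $U_t(c')\ge3\beta/4$.

Next, let $q_t:=\max(1,n_t(c^*)/K)$, which is nondecreasing. We show by induction over the episodes that $n_t(a^*)\le8q_t$. Suppose this holds at $t=t_i$ and $\pi_i$ selects $a^*$.

If $c^*$ were narrow, we would have $n_t(c^*)>56\ell_t/\beta^2\ge K$, and hence $\hat r_t(c^*)\le8/K\le\beta/2$. Then $U_t(c^*)<3\beta/4$, so the wide color $c'$ would lead. The color $c^*$ would either fail the test or trigger the reset, and $a^*$ would be unavailable. Thus $c^*$ is wide, which gives $q_t\le7\ell_t/8$.

Some zero loop has at most $q_t$ plays. It is available, and its value $\tilde r_t$ is at least $B:=\sqrt{7\ell'_t/(2q_t)}\ge2$. Hence $b_t(a^*)\ge B-1\ge B/2$, that is, $n_t^+(a^*)\le4q_t$. Until the end of the episode, the count of $a^*$ therefore stays at most $8q_{t_i}\le7\ell_{t_i}$.

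This completes the induction, and it shows that $a^*$ is played at most $7\ell_T$ times in $T$ steps. All other actions pay at most $\beta$, so $R_T(\varepsilon)\ge(x-\varepsilon-\beta)T-7\ell_T$. $\square$

## 4 DISCUSSION AND PROBLEMS

For $\sigma=0$, the proof of Theorem 4 uses only two facts about the choice of colors. Every color with $U_t(c)+\theta\ge U_t(c_t)$ is kept, and every narrow color that is kept satisfies $U_t(c)+\theta+\beta/2\ge U_t(c_t)$. Both hold if the soft reset is applied in every class and every episode. The resulting algorithm has no parameter $\beta$, and it satisfies Theorem 4 for all $\beta\in(0,1)$ at once.

Since $\beta$ may be arbitrarily small in Theorem 5, the loss $\sigma=\theta$ for the hard reset cannot be replaced by a smaller multiple of $\theta$. We have not determined whether the printed bound holds for the hard reset throughout the remaining range $\theta-\beta\le\varepsilon<2\theta$. It would also be interesting to know whether the factor $\sqrt{|A||C|}$ in Theorem 4 can be reduced without a worse dependence on $\beta$.

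[^1]: In the MDP section of (Ortner, 2010), the inequality defining $C_\beta$ is printed in the reverse direction. The argument there uses the direction given here.

[^2]: The logarithm in $D|A_\beta|\log T$ counts doublings, so we read it to base 2. The version with the natural logarithm follows too. The difference is at most $\frac12D|A_\beta|\log T\le\frac12\varepsilon T+\frac12D|A_\beta|\log(D|A_\beta|/\varepsilon)$. The first summand is absorbed by applying Theorem 4 with $\varepsilon/2$, and the second does not depend on $T$.
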